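# Halving the Number of Matrix-Vector Products for Symmetric Indefinite Systems with Balanced Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract**

On some symmetric indefinite systems $Ax=b$ of order $n$, such as Li's example with Chebyshev zero nodes, Krylov subspace methods need essentially $n$ matrix-vector products to produce an accurate solution. We ask whether other algorithms must be as slow, counting only products with $A$, in exact arithmetic.

Suppose the eigenvalue distribution of $A$ is asymptotically symmetric about zero and $|\det A|^{1/n}/\|A\|_2$ is bounded below. We give a randomized algorithm that reaches exponentially small error with $(1/2+o(1))n$ products. The constant $1/2$ is optimal for this class: it is the exact threshold for accurately solving a system from the Gaussian orthogonal ensemble, where the threshold for Krylov methods is $1$.

Without spectral symmetry, we show that the Chebyshev rate of MINRES is not the optimal worst-case rate for symmetric matrices of condition number $\kappa$. This holds when $\kappa$ is large, $\kappa\log\kappa=o(n)$, and the number of products is a fixed fraction of $n$ close enough to $1$.

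## 1 Introduction

Let $A$ be a real, symmetric and nonsingular matrix of order $n$, available only through products $v\mapsto Av$. The standard method for $Ax=b$ is MINRES [19], which minimizes the residual over

$$\mathcal K_k=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}.$$

If $\|A\|_2\|A^{-1}\|_2\le\kappa$, its $k$th residual satisfies [7]

$$\frac{\|r_k\|_2}{\|b\|_2}\le 2\left[\Delta^{\lfloor k/2\rfloor}+\Delta^{-\lfloor k/2\rfloor}\right]^{-1},\qquad \Delta=\frac{\kappa+1}{\kappa-1}. \tag{1.1}$$

Each $k\le n-2$ admits a system attaining (1.1). It is obtained from Meinardus' positive definite example [15] by taking both square roots of every eigenvalue.

Li [9, 10] showed that a single positive definite system can follow the corresponding Chebyshev bound at all steps $k<n$. In [9, Section 5] he also proposed a test problem for indefinite solvers. For even $n$ it is

$$A=\operatorname{diag}\left(\cos\frac{(2i-1)\pi}{2n}\right)_{i=1}^n,\qquad b=(1,\dots,1)^T. \tag{1.2}$$

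At the zeros of the Chebyshev polynomial $T_n$ we have $1/\lambda=2(T_1-T_3+\cdots\pm T_{n-1})(\lambda)$. The terms of this sum are orthogonal on the nodes and have equal norms. Therefore

$$\min_{z\in\mathcal K_k}\frac{\|x-z\|_2}{\|x\|_2}=\sqrt{1-\frac{2\lfloor k/2\rfloor}{n}}\ \ge\ \sqrt{1-\frac kn}. \tag{1.3}$$

So every method that works in $\mathcal K_k$ is slow on (1.2). Our question is whether such a problem is equally hard for algorithms that may multiply $A$ by any vectors they like.

Existing results support the optimality of Krylov methods. Nemirovsky and Yudin [17] and Chou [4] proved it up to a constant factor among deterministic algorithms. Lower bounds for randomized algorithms were obtained by Simchowitz, El Alaoui and Recht [23] for eigenvectors, and by Braverman, Hazan, Simchowitz and Woodworth [2] for positive definite systems. Dereziński, Epperly and Meyer [5] proved that symmetric indefinite systems require $\Omega(\kappa\log(1/\varepsilon))$ products for accuracy $\varepsilon$. Shamir [22] simplified the proof, and Chen, Epperly, Mahoney, Meyer and Urschel [3] extended it to arbitrary compact spectral sets. These last three bounds allow the dimension to be much larger than the number of products. They do not cover examples like (1.2), where the two are comparable.

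In that regime Krylov methods turn out not to be optimal. Our main result, proved in Theorems 4.1 and 5.1, is the following.

> *If the eigenvalue distribution of $A$ is asymptotically symmetric about zero and $|\det A|^{1/n}/\|A\|_2$ is bounded below, then $(1/2+o(1))n$ products give a solution with exponentially small error, with probability tending to one. For this class the constant $1/2$ cannot be lowered.* (1.4)

For example, on (1.2) with $n$ large, $0.51n$ products give relative error below $e^{-n}$. With the same number of products, the best Krylov approximation has relative error about $0.7$.

We also show that a fixed fraction of the products can be saved without spectral symmetry, provided the eigenvalues do not accumulate too fast at zero (Theorem 6.1). In the worst case over all symmetric matrices, the exponent in (1.1) can be multiplied by any constant once $k/n$ is close enough to $1$, provided $\kappa$ is large and $\kappa\log\kappa=o(n)$ (Theorem 6.2).

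The idea behind (1.4) is to choose each new vector orthogonal to all earlier vectors *and to their images under $A$*. One product then uses up two dimensions, and $A$ is reduced to a nearly antitriangular form. The unknown block of that form never has to be inverted. Vectors with $v^TAv=0$ occur in Luenberger's hyperbolic pairs [11] and in the isotropic Arnoldi process [14]. Antitriangular forms are studied in [12] and underlie constraint preconditioners [8]. What we add is that random vectors produce such a form approximately, at half the cost of reading the matrix, and that the approximation is cheap to correct.

Throughout, an algorithm is a measurable and possibly randomized rule for choosing vectors adaptively. Arithmetic is exact and only products with $A$ are counted. The algorithms below use dense auxiliary computations, and we make no claim about running time or numerical stability.

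Section 2 describes the reduction, and Section 3 bounds the cost of correcting it. The two halves of (1.4) are proved in Sections 4 and 5. Section 6 treats spectra without symmetry, and Section 7 concludes.

**Notation.** From here on $\|\cdot\|$ is the Euclidean or spectral norm, and $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$ are the singular values of $B$. The *compression* of $A$ to a subspace with orthonormal basis $W$ is $W^TAW$. The letters $c,C$ denote positive constants that may change from line to line. For $\|A\|\le1$ we measure the asymmetry of the spectrum by

$$\operatorname{asym}(A)=\frac1n\sum_{r\text{ odd}}2^{-r}\,|\operatorname{tr}A^r|.$$

A *GOE matrix* of order $n$ is symmetric, with independent centered Gaussian entries of variance $1/n$ above the diagonal and $2/n$ on it. We use concentration on the sphere [25] in the following form. If $\|B\|\le 1$ and $v$ is uniform on the unit sphere of $\mathbb R^m$, then

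$$\mathbb P\left(\left|v^TBv-\tfrac1m\operatorname{tr}B\right|>t\right)\le 2e^{-cmt^2}. \tag{1.5}$$

## 2 A nearly antitriangular decomposition

Put $\mathcal R_0=\mathbb R^n$, and let $A_j$ denote the compression of $A$ to $\mathcal R_j$. For $j=0,\dots,k-1$, where $2k\le n$, choose a unit vector $v_j\in\mathcal R_j$ and compute $Av_j$. Its projection onto $\mathcal R_j$ is

$$A_jv_j=\alpha_jv_j+\beta_ju_j,\qquad \alpha_j=v_j^TAv_j,\quad \beta_j\ge0, \tag{2.1}$$

where $u_j\in\mathcal R_j$ is a unit vector orthogonal to $v_j$, chosen arbitrarily if $\beta_j=0$. Set

$$\mathcal R_{j+1}=\mathcal R_j\cap\{v_j,u_j\}^\perp.$$

Write $V=(v_0\ \cdots\ v_{k-1})$ and $U=(u_0\ \cdots\ u_{k-1})$, and let $W$ be an orthonormal basis of $\mathcal R_k$.

**Theorem 2.1** *In the orthonormal basis $(V\ W\ U)$,*

$$A=\begin{pmatrix}D&0&B^T\\0&A_k&N^T\\B&N&X\end{pmatrix},\qquad D=\operatorname{diag}(\alpha_0,\dots,\alpha_{k-1}), \tag{2.2}$$

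*where $B$ is upper triangular with diagonal entries $\beta_j$. All blocks except $X$ are known after $n-k$ products. Let $\widetilde A$ be obtained by replacing $D$ with $0$ and $A_k$ with a nonsingular matrix $A_k+\xi I$. If all $\beta_j>0$, then a system with $\widetilde A$ can be solved with one further product with $A$.*

*Proof:* The vector $Av_i$ is orthogonal to $\mathcal R_{i+1}$. That subspace contains the columns of $W$ and all $v_j,u_j$ with $j>i$. Together with symmetry, this gives (2.2). Computing $AV$ and $AW$ takes $k+(n-2k)$ products.

To solve $\widetilde Ay=f$, solve in turn

$$B^Ty_3=f_1,\qquad (A_k+\xi I)y_2=f_2-N^Ty_3,\qquad By_1=f_3-Ny_2-Xy_3.$$

Only $Xy_3=U^TA(Uy_3)$ needs a new product. ■

The mechanism is clearest for skew-symmetric matrices, where no approximation is needed.

**Corollary 2.1** *Every nonsingular real skew-symmetric system of order $n$ can be solved exactly and deterministically with $n/2+1$ products.*

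*Proof:* Here $n$ is even and every $\alpha_j$ vanishes. The same construction with $k=n/2$ gives $A=\begin{pmatrix}0&-B^T\\B&X\end{pmatrix}$. The block $B$ is nonsingular because $A$ is, so the substitution above applies to $A$ itself. ■

We return to symmetric $A$. To show that the $\alpha_j$ stay small, we need two facts about the matrices $A_j$.

**Lemma 2.1** *Suppose $|\alpha_i|\le a$ and $\beta_i>0$ for all $i<j$. For every $t>0$, the number of eigenvalues of $A_j$ in $(-t,t)$ is at most the number of eigenvalues of $A$ in $(-t-a,t+a)$.*

*Proof:* Use (2.2) with $k=j$. For a vector $z$ put $\hat z=Wz-VB^{-1}Nz$. Then $\|\hat z\|\ge\|z\|$ and $(A-VDV^T)\hat z=WA_jz$. If $z\ne0$ lies in the spectral subspace of $A_j$ for $(-t,t)$, it follows that $\|A\hat z\|<(t+a)\|\hat z\|$. The map $z\mapsto\hat z$ is injective, so the minimax principle for $A^2$ gives the claim. ■

**Lemma 2.2** *Let $\beta_j>0$ and $\nu_l=v_j^TA_j^lv_j$. As power series in $w$,*

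$$\sum_{r\ge1}\frac{\operatorname{tr}A_j^r-\operatorname{tr}A_{j+1}^r}{r}\,w^r=\log h(w),\qquad h(w)=1+\sum_{l\ge1}\frac{\nu_{l+2}-\nu_1\nu_{l+1}}{\beta_j^2}\,w^l. \tag{2.3}$$

*Proof:* Let $A'$ be the compression of $A_j$ to $v_j^\perp$, and put

$$g=v_j^T(I-wA_j)^{-1}v_j,\qquad g_1=u_j^T(I-wA')^{-1}u_j.$$

By Cramer's rule, $gg_1=\det(I-wA_{j+1})/\det(I-wA_j)$. The logarithm of this quotient is the left side of (2.3). The Schur complement formula gives $1/g=1-\alpha_jw-\beta_j^2w^2g_1$, so

$$gg_1=\frac{(1-\alpha_jw)g-1}{\beta_j^2w^2}.$$

This equals $h(w)$, since $g=\sum_l\nu_lw^l$, $\alpha_j=\nu_1$ and $\beta_j^2=\nu_2-\nu_1^2$. ■

## 3 A preconditioned minimization problem

We shall use $\widetilde A$ as a right preconditioner for GMRES [21]. The next bound is a variant of Moret's [16]. Its advantage here is that it does not involve the conditioning of $\widetilde A$.

**Theorem 3.1** *Let $A$ and $\widetilde A=A-E$ be nonsingular, and put $Z=A\widetilde A^{-1}$. Let $\mathcal L$ be a subspace containing $b$ and the range of $E$, and let $H$ be the restriction of $EA^{-1}$ to $\mathcal L$. For $j\le\dim\mathcal L$, the $j$th GMRES residual for $Zy=b$ satisfies*

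$$\|r_j\|\le\|b\|\prod_{i=1}^j\sigma_i(H). \tag{3.1}$$

*In particular, if $\|A\|\le1$ then*

$$\|r_j\|\le \frac{\|E\|^j}{|\det A|}\,\|b\|. \tag{3.2}$$

*Proof:* Let $Q=(b\ \ Zb\ \cdots\ Z^{j-1}b)$. If its columns are dependent then $r_j=0$. Otherwise write $\operatorname{vol}$ for the volume spanned by the columns of a matrix. Subtracting from each column of $(b\ \ ZQ)$ the one before it gives

$$\|r_j\|=\frac{\operatorname{vol}(b\ \ ZQ)}{\operatorname{vol}(ZQ)}=\frac{\operatorname{vol}(b\ \ (Z-I)Q)}{\operatorname{vol}(ZQ)}\le\|b\|\,\frac{\operatorname{vol}((Z-I)Q)}{\operatorname{vol}(ZQ)}.$$

Since $Z=I+E\widetilde A^{-1}$, the columns of $ZQ$ lie in $\mathcal L$. Also $Z-I=EA^{-1}Z$, so $(Z-I)Q=H(ZQ)$. The map $H$ multiplies $j$-dimensional volumes by at most $\prod_{i\le j}\sigma_i(H)$, which proves (3.1).

If $\|A\|\le1$, all singular values of $A^{-1}$ are at least $1$. Any product of them is then at most $1/|\det A|$, and (3.2) follows. ■

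## 4 Half the products suffice for balanced spectra

**Theorem 4.1** *For every $0<\eta<1$ and $K\ge1$ there are $\tau>0$ and $n_0$ such that, for $n\ge n_0$, a randomized algorithm has the following property. Let $A$ be real symmetric of order $n$, with*

$$\|A\|\le1,\qquad|\det A|\ge e^{-Kn},\qquad\operatorname{asym}(A)\le\tau,$$

*and let $b\neq0$. The algorithm uses at most $(1/2+\eta)n$ products, and with probability at least $1-1/n$ it returns $\tilde x$ with*

$$\frac{\|b-A\tilde x\|}{\|b\|}\le e^{-2Kn},\qquad\frac{\|x-\tilde x\|}{\|x\|}\le e^{-Kn}. \tag{4.1}$$

The algorithm has three steps.

1. Run the reduction of Section 2 for $k=\lfloor(1-\eta)n/2\rfloor$ steps, taking $v_j$ uniformly at random on the unit sphere of $\mathcal R_j$.
2. Compute $AW$, and define $\widetilde A$ as in Theorem 2.1 with a sufficiently small $\xi$.
3. Apply $\lfloor\eta n/3\rfloor$ steps of GMRES to $A\widetilde A^{-1}y=b$, and return $\tilde x=\widetilde A^{-1}y$.

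By (1.5), $\alpha_j$ is close to the mean eigenvalue of $A_j$. We must therefore show that the spectrum of $A_j$ stays nearly symmetric. The difficulty is that, by (2.3), the change in the $r$th moment involves the $(r+2)$th. We handle this with a family of power series norms of shrinking radius, as in the abstract Cauchy–Kowalewski theorem [18].

*Proof of Theorem 4.1:* Put $m_j=n-2j\ge\eta n$, and fix the constants

$$t=\tfrac12e^{-2K/\eta},\qquad \beta=\frac t2,\qquad a=e^{-12K/\eta},\qquad \rho_0=\frac{\beta^2}{8},\qquad \Lambda=\frac{8}{\eta\beta^2\rho_0^2}.$$

Note that $a\le t/4$. Apply (1.5) conditionally at each step. For large $n$, with probability at least $1-1/n$,

$$\left|v_j^TA_j^lv_j-\frac{\operatorname{tr}A_j^l}{m_j}\right|\le n^{-1/4}\qquad\text{for all } j<k \text{ and } l\le n. \tag{4.2}$$

Assume (4.2) from now on. We claim that, if $\tau$ is small and $n$ is large,

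$$|\alpha_j|\le a\quad\text{and}\quad\beta_j\ge\beta\qquad\text{for all } j<k. \tag{4.3}$$

*One step.* Define

$$\mathcal E_j(\rho)=\frac1n\sum_{r\text{ odd}}\frac{|\operatorname{tr}A_j^r|}{r}\,\rho^r.$$

For a power series $f=\sum f_lw^l$ let $|f|_\rho=\sum|f_l|\rho^l$. This norm is submultiplicative.

Suppose $\beta_j\ge\beta$ and $\rho_0/2\le\rho\le\rho_0$. Since $|\nu_l|\le1$, the series $h$ of Lemma 2.2 satisfies

$$|h-1|_\rho\le \frac{2\rho}{\beta^2(1-\rho)}\le\frac12.$$

The logarithmic series then gives $|\log h(w)-\log h(-w)|_\rho\le2|h(w)-h(-w)|_\rho$. Hence the odd part of $\log h$ has norm at most

$$\frac2{\beta^2}\left(\sum_{l\text{ odd}}|\nu_{l+2}|\rho^l+\frac{|\nu_1|\rho}{1-\rho^2}\right)\le\frac{2}{\beta^2\rho^2}\sum_{l\text{ odd}}|\nu_l|\rho^l\le\frac{2}{\beta^2\rho^2}\left(\frac{\rho\,\mathcal E_j'(\rho)}{\eta}+n^{-1/4}\right).$$

The last inequality uses (4.2) for $l\le n$ and $|\nu_l|\le1$ for $l>n$. By (2.3) and the convexity of $\mathcal E_j$,

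$$\mathcal E_{j+1}(\rho)\le \mathcal E_j(\rho)+\frac\Lambda n\left(\mathcal E_j'(\rho)+n^{-1/4}\right)\le \mathcal E_j\!\left(\rho+\frac\Lambda n\right)+\Lambda n^{-5/4}. \tag{4.4}$$

*Many steps.* Let $J=\lfloor\rho_0n/(2\Lambda)\rfloor$ and $0\le i\le J$. If $\beta_j,\dots,\beta_{j+i-1}\ge\beta$, repeated use of (4.4) gives

$$\mathcal E_{j+i}(\rho_0/2)\le \mathcal E_j(\rho_0)+n^{-1/4}\le\sqrt{\mathcal E_j(\rho_0/2)}+n^{-1/4}. \tag{4.5}$$

The second inequality holds because $\mathcal E_j(\rho_0)^2\le \mathcal E_j(\rho_0/2)\,\mathcal E_j(2\rho_0)$ by Cauchy–Schwarz, and $\mathcal E_j(2\rho_0)\le1$.

For large $n$, the $k$ steps split into at most $p=\lceil2\Lambda/\rho_0\rceil$ runs of length at most $J$. The number $p$ depends only on $\eta$ and $K$. Define

$$e_0=\tau,\qquad e_{l+1}=\sqrt{e_l}+n^{-1/4},\qquad e_*=\max_{l\le p}e_l.$$

Then $e_*\to0$ as $\tau\to0$ and $n\to\infty$. Choose $\tau$ and $n_0$ so that, for $n\geq n_0$,

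$$\frac{2e_*}{\eta\rho_0}+n^{-1/4}\le a,\qquad n^{-1/4}\le \frac{t^2}{8}.$$

*Induction.* Suppose (4.3) holds at all indices below $j$. Since $\mathcal E_0(\rho_0/2)\le\tau$, (4.5) gives $\mathcal E_j(\rho_0/2)\le e_*$. The first term of this sum and (4.2) yield

$$|\alpha_j|\le\frac{|\operatorname{tr}A_j|}{m_j}+n^{-1/4}\le\frac{2e_*}{\eta\rho_0}+n^{-1/4}\le a.$$

By the assumptions on the norm and the determinant, $A$ has at most $\eta n/2$ eigenvalues in $(-2t,2t)$. By Lemma 2.1, at least half the eigenvalues of $A_j$ therefore have modulus at least $t$. Consequently

$$\beta_j^2=v_j^TA_j^2v_j-\alpha_j^2\ge\frac{t^2}2-\frac{t^2}8-\frac{t^2}{16}\ge\beta^2.$$

This proves (4.3).

*Conclusion.* Take $|\xi|\le a$. The matrix $E=A-\widetilde A=VDV^T-\xi WW^T$ is known, and $\|E\|\le a$. By (3.2), the relative residual after step 3 is at most $a^{\eta n/4}e^{Kn}=e^{-2Kn}$. Since $\|A^{-1}\|\le e^{Kn}$, (4.1) follows.

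A multiplication by $A\widetilde A^{-1}=I+E\widetilde A^{-1}$ costs one product. The total is at most $n-k+\eta n/3+1\le(1/2+\eta)n$ for large $n$. ■

**Corollary 4.1** *Fix $\eta>0$. Let $Ax=b$ be the system (1.2), or let $A$ be a GOE matrix and $b\ne0$. With probability tending to one, $(1/2+\eta)n$ products give relative error at most $e^{-n}$.*

*Proof:* In (1.2), $\operatorname{asym}(A)=0$ and $|\det A|=2^{1-n}$. For the GOE, apply the theorem to $A/3$. In probability, $\|A\|\to2$ and each normalized odd moment tends to zero [1], while $n^{-1}\log|\det A|\to-1/2$ [24]. ■

REMARK 4.1 For complex symmetric matrices, $A=A^T\in\mathbb C^{n\times n}$, with complex products counted, Theorem 4.1 holds without any assumption of spectral symmetry. Draw $v_j$ from the complex unit sphere of $\mathcal R_j$, and define $u_j$ from the projection of $\overline{Av_j}$. For the unitary matrix $Q=(V\ W\ U)$, the matrix $Q^TAQ$ again has the form (2.2). Now $\alpha_j=v_j^TAv_j$ has mean zero for every $A$, because $v_j$ and $\mathrm{i}v_j$ have the same law. Concentration on the sphere gives $\max_j|\alpha_j|\le n^{-1/4}$ directly. If $B$ is singular, include a small change of its diagonal in $E$. The concluding step of the proof then applies.

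REMARK 4.2 The same saving is available for an interior eigenvector whose eigenvalue is known. In (1.2) take $\lambda=\sin(\pi/2n)$ and $\sigma=\lambda+e^{-n}$. Theorem 4.1 applies to $(A-\sigma I)/2$, and one solve gives the eigenvector to exponential accuracy. By discrete orthogonality, the squared sine of its angle to $\mathcal K_k$ is

$$1-\frac1n\Big(1+2\sum_{j=1}^{k-1}T_j(\lambda)^2\Big)=1-\frac kn+O(1/n).$$

So the Lanczos method started at $b$ needs $n-o(n)$ steps to make this angle tend to zero.

## 5 Sharpness of the constant one half

**Theorem 5.1** *For every $0<\eta<1/2$ there are $\varepsilon>0$ and $n_0$ such that the following hold for a GOE matrix $A$ of order $n\ge n_0$ and any fixed $b\ne0$.*

*(a) Every randomized algorithm that uses at most $(1/2-\eta)n$ products has $\|x-\tilde x\|\ge\varepsilon\|x\|$ with probability at least $1-\eta$.*

*(b) If $k\le(1-\eta)n$, then with probability at least $1-\eta$ every $z\in\mathcal K_k$ has $\|x-z\|\ge\varepsilon\|x\|$.*

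With Corollary 4.1, this places the threshold for the GOE at $n/2$ for general algorithms and at $n$ for Krylov methods.

By conditioning on its random choices, we may take the algorithm to be deterministic. We may also assume that it multiplies $A$ by exactly $k$ orthonormal vectors and, at the price of one extra product, that its output lies in their span. Let $W_j$ be an orthonormal basis of the complement of the first $j$ vectors, chosen as a function of those vectors. The error is then at least $\|x_k\|$, where $x_j=W_j^Tx$.

Let $\mathcal F_j$ be the information available after $j$ products. Block elimination gives

$$\Sigma_jx_j=f_j,\qquad\Sigma_j=M_j+X_j,\qquad\Sigma_j^{-1}=W_j^TA^{-1}W_j. \tag{5.1}$$

Here $X_j=W_j^TAW_j$, while $M_j$ and $f_j$ are $\mathcal F_j$-measurable and $M_0=0$. All matrices inverted below are almost surely nonsingular.

Write the next vector as $W_jv$, and write $X_jv=\alpha v+w$ with $w\perp v$. We use a standard consequence of orthogonal invariance, proved by induction on $j$ (cf. [23]). Given $\mathcal F_j$, the quantities $\alpha$, $w$ and $X_{j+1}$ are independent. Moreover $\alpha\sim N(0,2/n)$, $w\sim N(0,(I-vv^T)/n)$, and $X_{j+1}$ is distributed as a principal submatrix of $A$. Also,

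$$M_{j+1}\text{ is the Schur complement of }\ M_j+\alpha vv^T+vw^T+wv^T\ \text{ with respect to }v. \tag{5.2}$$

For $\operatorname{Im}\zeta>0$ define

$$\Phi_j(\zeta)=\zeta-\frac1n\operatorname{tr}(M_j-\zeta I)^{-1}.$$

The equation $\Phi_j=0$ is Pastur's equation [20] for $\Sigma_j$ at the origin. We shall show that it has a root well above the real axis until $j$ is near $n/2$. Such a root forces $\Sigma_j$ to have several eigenvalues of size $O(1/n)$, and these keep the progress per step at $O(1/n)$.

Let $\mu_l$ be the eigenvalues of $M_j$ and put $g_l(\zeta)=1/(\mu_l-\zeta)$. At a root $\zeta_*$, taking imaginary parts and using Cauchy–Schwarz gives

$$\frac1n\sum_l|g_l|^2=1,\qquad\frac1n\sum_l(\operatorname{Im}g_l)^2\ge(\operatorname{Im}\zeta_*)^2. \tag{5.3}$$

In particular $\operatorname{Im}\zeta_*\le1$, and

$$\operatorname{Re}\Phi_j'(\zeta_*)=\frac2n\sum_l(\operatorname{Im}g_l)^2\ge2(\operatorname{Im}\zeta_*)^2. \tag{5.4}$$

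**Lemma 5.1** *Let $k\le(1/2-\eta)n+1$. With probability $1-o(1)$, uniformly over algorithms, $\Phi_k$ has a root with imaginary part at least $\sqrt\eta$.*

*Proof:* Constants in this proof depend only on $\eta$. The function $\Phi_0$ has the root $\zeta_0=\mathrm i$. Suppose $\Phi_j$ has an $\mathcal F_j$-measurable root $\zeta_j$ with $\omega_j=\operatorname{Im}\zeta_j\ge\sqrt\eta$.

Put $G=(M_j-\zeta I)^{-1}$ and $q=v^TGv$, and let $d$ be the pivot in (5.2). Then

$$d\,\det(M_{j+1}-\zeta I)=\det\big(M_j-\zeta I+(\zeta+\alpha)vv^T+vw^T+wv^T\big)=R(\zeta)\det(M_j-\zeta I),$$

where the formula for a rank-two update gives

$$R=(1+v^TGw)^2+q\,(\zeta+\alpha-w^TGw).$$

Logarithmic differentiation yields $\Phi_{j+1}=\Phi_j+R'/(nR)$.

At $\zeta_j$ we have $\|G\|\le\eta^{-1/2}$. By Gaussian tails and the Hanson–Wright inequality [25], outside an event of conditional probability at most $Ce^{-c\sqrt n}$, we have $\|w\|\le2$ and

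$$|\alpha|,\quad|v^TG^pw|,\quad\left|w^TG^pw-\tfrac1n\operatorname{tr}G^p\right|\ \le\ n^{-1/4}\qquad(p=1,2).$$

On the remaining event, $R$ and $R'$ agree at $\zeta_j$ with $1+q\Phi_j$ and its derivative up to $O(n^{-1/4})$, and $R''=O(1)$. Since $\Phi_j(\zeta_j)=0$,

$$\Phi_{j+1}(\zeta_j)=\frac{q(\zeta_j)\Phi_j'(\zeta_j)}{n}+O(n^{-5/4}),\qquad\Phi_{j+1}'(\zeta_j)=\Phi_j'(\zeta_j)+O(1/n).$$

Also $|\Phi_j'(\zeta_j)|\ge2\eta$ by (5.4), and $\Phi_{j+1}''=O(1)$ near $\zeta_j$. By Taylor's formula and Rouché's theorem, $\Phi_{j+1}$ has a root

$$\zeta_{j+1}=\zeta_j-\frac{q(\zeta_j)}n+O(n^{-5/4}).$$

Whichever $v$ the algorithm chooses, $|q(\zeta_j)|\le1/\omega_j$. Therefore

$$\omega_{j+1}^2\ge\omega_j^2-\frac2n-O(n^{-5/4}).$$

Summing gives $\omega_j^2\ge1-2j/n-O(n^{-1/4})\ge\eta$ for all $j\le k$, which closes the induction. ■

**Lemma 5.2** *Let $\xi_l$ be independent standard Gaussians, $c_l\in\mathbb R$, $a_l\in[0,1]$ and $S=\sum a_l$. Put $Q=\sum a_l(\xi_l+c_l)^2$. Then*

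$$\mathbb EQ^{-1}\le\frac1{S-2}\quad\text{if }S>2,\qquad\mathbb EQ^{-2}\le\frac1{(S-2)(S-4)}\quad\text{if }S>4.$$

*Proof:* For $t\ge0$ we have $\mathbb Ee^{-tQ}\le\prod_l(1+2ta_l)^{-1/2}\le(1+2t)^{-S/2}$. Integrate against $dt$ and against $t\,dt$. ■

The next lemma is a weak local law at the scale of the eigenvalue spacing, in the spirit of [6]. We prove it because $M_k$ is arbitrary and may have very large norm. For a matrix $B$ put

$$S_y(B)=\sum_l\min\{1,y^2\sigma_l(B)^2\}.$$

**Lemma 5.3** *Let $0<\omega\le1$. There are $C$ and $T_0$, depending only on $\omega$, with the following property. Let $T\ge T_0$ be fixed and $n$ be large. If $\Phi_k$ has a root $\zeta_*$ with $\operatorname{Im}\zeta_*\ge\omega$, then*

$$\mathbb P\left(S_{2T/n}(\Sigma_k^{-1})\ge5\ \middle|\ \mathcal F_k\right)\ge1-\frac C{\sqrt T}.$$

*Proof:* By orthogonal invariance we may take $M_k=\operatorname{diag}(\mu_l)$. For $y>0$ set

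$$G=(\Sigma_k-\mathrm iyI)^{-1},\qquad s(y)=\frac1n\operatorname{tr}G,\qquad\zeta=\mathrm iy+s(y),\qquad e(y)=s(y)-\frac1n\sum_lg_l(\zeta).$$

Let $y_0=\omega^3/32$, and consider the scales $y=2^{-p}y_0\ge T/n$ for $p=0,1,\dots$. For $y<y_0$, let $\mathcal B_y$ be the event $\omega/4\le\operatorname{Im}s(y)\le4$. Let $\mathcal B_{y_0}$ be the sure event. On each $\mathcal B_y$ we have $\operatorname{Im}\zeta\ge y_0$.

*The error $e(y)$ is small.* Let $G^{(l)}$ and $s^{(l)}$ be defined as above with row and column $l$ deleted. Let $z_l$ be the $l$th column of $X_k$ without its diagonal entry. The Schur complement formula gives

$$G_{ll}-g_l=g_l\,G_{ll}\,Y_l,\qquad Y_l=z_l^TG^{(l)}z_l-s-(X_k)_{ll},$$

and $|s-s^{(l)}|\le1/(ny)$.

For $y<y_0$ and large $T$, the event $\mathcal B_y$ implies $\omega/8\le\operatorname{Im}s^{(l)}\le5$. This last event is independent of row $l$. On it, $z_l^TG^{(l)}z_l$ has conditional mean $s^{(l)}$ and variance $2\operatorname{Im}s^{(l)}/(ny)$. So the conditional mean of $|Y_l|^2$ is at most $C/(ny)$.

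Next, $|G_{ll}|\le1/\operatorname{Im}(z_l^TG^{(l)}z_l)$. The variable $ny\operatorname{Im}(z_l^TG^{(l)}z_l)$ has the form in Lemma 5.2, with $S=ny\operatorname{Im}s^{(l)}$. So the conditional mean of $|G_{ll}|^2$ is at most $C$. For $y=y_0$, both bounds follow at once from $\|G\|,\|G^{(l)}\|\le1/y_0$.

Since $|g_l|\le1/y_0$ on $\mathcal B_y$, Cauchy–Schwarz gives

$$\mathbb E\big[\,|e(y)|\,1_{\mathcal B_y}\big]\le C(ny)^{-1/2}.$$

Apply Markov's inequality and sum over the scales. With probability at least $1-C/\sqrt T$,

$$|e(y)|\le\omega^2y_0/2\quad\text{at every scale for which }\mathcal B_y\text{ holds}. \tag{5.5}$$

*A small error keeps $\zeta$ near $\zeta_*$.* Assume (5.5) and $\mathcal B_y$. We have

$$\mathrm iy+e=\Phi_k(\zeta)-\Phi_k(\zeta_*)=(\zeta-\zeta_*)\Big(1-\frac1n\sum_lg_l(\zeta)g_l(\zeta_*)\Big). \tag{5.6}$$

Taking imaginary parts in the definition of $e$ gives

$$\frac1n\sum_l|g_l(\zeta)|^2\le1+\frac{|e|}{\operatorname{Im}\zeta}\le1+\frac{\omega^2}2.$$

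By (5.3), $\frac1n\sum_l(\operatorname{Re}g_l(\zeta_*))^2\le1-\omega^2$. All the $g_l$ have positive imaginary part, so

$$\operatorname{Re}\frac1n\sum_lg_l(\zeta)g_l(\zeta_*)\le\sqrt{(1+\omega^2/2)(1-\omega^2)}\le1-\frac{\omega^2}4.$$

Now (5.6) gives $|\zeta-\zeta_*|\le8y_0/\omega^2=\omega/4$, and hence $\omega/2\le\operatorname{Im}s(y)\le2$. Halving $y$ changes $\operatorname{Im}s$ by at most a factor of two. So $\mathcal B_{y/2}$ holds as well.

By induction, $\operatorname{Im}s(y)\ge\omega/2$ at the last scale $y\in[T/n,2T/n)$. Writing $\lambda_l$ for the eigenvalues of $\Sigma_k$, we get

$$S_{2T/n}(\Sigma_k^{-1})\ge\sum_l\frac{y^2}{\lambda_l^2+y^2}=ny\operatorname{Im}s(y)\ge\frac{T\omega}2\ge5$$

for large $T$. ■

*Proof of Theorem 5.1:* In case (a), Lemma 5.1 provides a root of $\Phi_k$ with probability $1-o(1)$. In case (b), multiply by the Lanczos vectors. Then $M_k$ has rank at most one, so locally uniformly

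$$\Phi_k(\zeta)=\zeta+\frac{1-k/n}{\zeta}+O(1/n).$$

By Rouché's theorem there is a root near $\mathrm i\sqrt{1-k/n}$.

Thus in both cases Lemma 5.3 applies with $\omega=\sqrt\eta/2$. We can fix $T=T(\eta)$ and put $y=2T/n$ so that, for large $n$,

$$S_y(\Sigma_k^{-1})\ge5\quad\text{with probability at least }1-\eta/2. \tag{5.7}$$

Fix $j<k$. Partition (5.1) along $v$ and $v^\perp$, so that $x_j=(\chi,x_{j+1})$ for a scalar $\chi$. The second block row reads

$$(u+w)\chi+\Sigma'x_{j+1}=f'.$$

Here $u$ and $f'$ are $\mathcal F_j$-measurable, and $\Sigma'$ is the sum of $X_{j+1}$ and an $\mathcal F_j$-measurable matrix. Let $\Pi$ be the orthogonal projector onto the complement of $\Sigma'^{-1}f'$, and put

$$L_j=\Pi\Sigma'^{-1},\qquad d_j=\|L_j(u+w)\|.$$

Then $\|x_{j+1}\|\ge\|\Pi x_{j+1}\|=|\chi|\,d_j$, so

$$\|x_j\|^2\le(1+d_j^{-2})\,\|x_{j+1}\|^2. \tag{5.8}$$

Given $\mathcal F_j$, the vector $w$ is independent of $L_j$. By the singular value decomposition of $L_j$, the variable $ny^2d_j^2$ is at least a variable of the form in Lemma 5.2, with $S=S_y(L_j)$. Hence

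$$\mathbb E\sum_{j<k}d_j^{-2}\,1_{\{S_y(L_j)\ge3\}}\le kny^2\le4T^2. \tag{5.9}$$

The matrix $\Sigma_{j+1}$ differs from $\Sigma'$ by rank at most one. So $L_j$ differs from $\Sigma_{j+1}^{-1}$ by rank at most two. By (5.1), $\Sigma_k^{-1}$ is a compression of $\Sigma_{j+1}^{-1}$. Therefore

$$S_y(L_j)\ge S_y(\Sigma_k^{-1})-2.$$

On the event (5.7), every indicator in (5.9) thus equals one. By Markov's inequality, $\sum_{j<k}d_j^{-2}\le8T^2/\eta$ with probability at least $1-\eta$. Multiplying the inequalities (5.8) gives $\|x_k\|\ge e^{-4T^2/\eta}\|x\|$. ■

## 6 Spectra without symmetry

When the spectrum is not balanced, the $\alpha_j$ need not be small. A simpler reduction still saves products.

Let $m\le n/8$ and $s=m/n$. Draw a uniformly random orthogonal matrix $(V\ W)$, where $W$ has $m$ columns, and compute $AV$ with $n-m$ products. The only unknown block of $A$ is then $X=W^TAW$. Put

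$$Y=W^TA^{-1}W,\qquad\theta=\frac{\operatorname{tr}(V^TAV)}{n-m}.$$

Let $\|A\|\le1$, and let $\Pi$ be a fixed orthogonal projector of rank $2m$. With probability at least $1-Ce^{-cm}$,

$$\|X-\theta I\|\le C\sqrt s,\qquad cs\,I\le W^T\Pi W\le Cs\,I, \tag{6.1}$$

with absolute constants. For the first estimate, apply (1.5) on a $1/4$-net of the sphere in $\mathbb R^m$. This gives the bound with $\operatorname{tr}A/n$ in place of $\theta$, and taking traces shows that $|\theta-\operatorname{tr}A/n|\le C\sqrt s$. For the second, write $W=\Gamma(\Gamma^T\Gamma)^{-1/2}$ with $\Gamma$ standard Gaussian. Then use the usual bounds on the extreme singular values of $n\times m$ and $2m\times m$ Gaussian matrices [25].

**Theorem 6.1** *For every $p\in(2/3,1]$ and $K\ge1$ there is $\gamma>0$ with the following property. Let $A$ be real symmetric, with $\|A\|\le1$ and eigenvalues satisfying*

$$\frac1n\sum_{i=1}^n|\lambda_i|^{-p}\le K. \tag{6.2}$$

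*With probability tending to one as $n\to\infty$, uniformly in $A$ and $b$, a randomized algorithm attains relative residual at most $e^{-\gamma n}$ with at most $(1-\gamma)n$ products.*

*Proof:* Precondition GMRES by the known matrix $\widetilde A=A-W(X-\theta I)W^T$. This matrix would be nonsingular for nonreal $\theta$, because a null vector $z$ would satisfy $W^Tz=0$ and then $Az=0$. So it is singular for only finitely many $\theta$, and we avoid these by an arbitrarily small change.

Let $q_i$ be orthonormal eigenvectors of $A$. With probability at least $1-2ne^{-cm}$, we have $\|W^Tq_i\|^2\le2s$ for all $i$ [25]. For $p\le1$, the function $B\mapsto\sum_l\sigma_l(B)^p$ is subadditive [13]. Applied to $Y=\sum_i\lambda_i^{-1}W^Tq_iq_i^TW$, this gives

$$\sum_l\sigma_l(Y)^p\le(2s)^pKn.$$

Use Theorem 3.1 with $\mathcal L$ spanned by $b$ and the columns of $W$. By (6.1), (6.2) and interlacing,

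$$\sigma_1(H)\le C(Kn)^{1/p},\qquad\sigma_{l+1}(H)\le C\sqrt s\,\sigma_l(Y).$$

The arithmetic-geometric mean inequality now yields

$$\frac{\|r_{j+1}\|}{\|b\|}\le C(Kn)^{1/p}\left(\frac{CKs^{3p/2}\,n}{j}\right)^{j/p}.$$

Take $j=\lceil m/3\rceil$. The quantity in parentheses is at most $3CKs^{3p/2-1}$. Since $p>2/3$, it is at most $1/e$ when $s$ is close to a small enough constant. Each GMRES step costs one product, so the total is at most $n-m/2$ for large $n$. ■

For $p<1$, condition (6.2) holds whenever the $i$th smallest $|\lambda|$ is at least a constant times $i/n$. This includes the Chebyshev zero nodes of [9, Theorem 3.5] on any fixed interval with zero in its interior, provided the nodes stay at distance at least $c/n$ from zero.

The last result needs no assumption on the distribution of the eigenvalues.

**Theorem 6.2** *There are absolute constants $c,C$ with the following property. Let $m\le n/8$, $s=m/n$, $\kappa\ge s^{-7/2}$ and $0<\varepsilon<1$. There is a randomized algorithm that uses at most*

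$$n-m+Cs^{3/2}\kappa\log(\kappa/\varepsilon) \tag{6.3}$$

*products and, for every real symmetric $A$ with $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$, and every $b\ne0$, attains relative residual at most $\varepsilon$ with probability at least $1-Ce^{-cm}$.*

*Proof:* Let $\Pi$ project onto eigenvectors for the $2m$ eigenvalues of smallest modulus, and assume (6.1). We first construct two known pairs $(\widetilde X,\delta)$, with $\widetilde X$ real symmetric and $\delta\le C$. At least one of them will satisfy

$$\|X-\widetilde X\|\le\delta,\qquad\delta\|Y\|\le Cs^{3/2}\kappa. \tag{6.4}$$

Put $y=s^{5/2}$. Suppose first that fewer than $2m$ eigenvalues lie in $[-y,y]$. Then $\|Y\|\le Cs\kappa+1/y\le Cs\kappa$. So (6.4) holds with $\widetilde X=\theta I$ and $\delta=C\sqrt s$.

Otherwise,

$$\operatorname{Im}\,W^T(A-\mathrm iyI)^{-1}W\ \ge\ \frac{W^T\Pi W}{2y}\ \ge\ \frac{cs}{2y}\,I.$$

The inverse of $W^T(A-\mathrm iyI)^{-1}W$ therefore has norm at most $Cy/s$. This inverse equals $X-\mathrm iyI-N$, where

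$$N=W^TAV\,(V^TAV-\mathrm iyI)^{-1}\,V^TAW$$

is known. Since $\|Y\|\le\kappa$, (6.4) holds with $\widetilde X=\operatorname{Re}N$ and $\delta=Cs^{3/2}$.

Now take a pair satisfying (6.4), and let $\|b\|=1$. Put

$$D=X-\widetilde X-\mathrm i\delta I,\qquad\widehat A=A-WDW^T.$$

The matrix $\widehat A$ is known, and $\|D\|\le2\delta$. For every complex vector $z$,

$$\operatorname{Im}z^*\widehat Az=\delta\|W^Tz\|^2. \tag{6.5}$$

It follows that $\widehat A$ is nonsingular and that $\|W^T\widehat A^{-1}W\|\le1/\delta$.

Start from $z=\widehat A^{-1}b$, and let $t=\delta\|W^Tz\|$. From $Az=b+WDW^Tz$ we get $\|z\|\le\kappa(1+2t)$. With (6.5) this gives $t^2\le\delta\kappa(1+2t)$, so $t\le1+2\delta\kappa$. Thus $b-Az=Wf$ with $\|f\|\le2t\le C\kappa$.

A correction $\widehat A^{-1}Wd$ changes the residual to $W(f-Zd)$, where

$$Z=I+DW^T\widehat A^{-1}W,\qquad Z^{-1}=I-DY.$$

Hence

$$\|Z\|\,\|Z^{-1}\|\le3(1+2\delta\|Y\|)\le Cs^{3/2}\kappa.$$

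A product with $Z$ or $Z^*$ costs two real products with $A$. Conjugate gradients on the normal equations [7] reach $\|f-Zd\|\le\varepsilon$ within $Cs^{3/2}\kappa\log(\kappa/\varepsilon)$ steps. Taking the real part of the solution does not increase the residual.

Run this procedure for both pairs, and return the vector with the smaller residual. ■

REMARK 6.1 Fix $s$, and let $n\to\infty$ with $\kappa\ge s^{-7/2}$ and $\kappa\log\kappa=o(n)$. Allow $m/2$ products for the last term of (6.3). Then $k=(1-s/2)n$ products give relative residual at most

$$\exp\left(-\frac{c}{\sqrt s}\cdot\frac n\kappa\right)$$

on each system in the class, with probability tending to one. The worst-case residual of MINRES at the same step is the right-hand side of (1.1), which is at least $\exp(-n/(\kappa-1))$. The ratio of the two exponents is unbounded as $s\to0$.

## 7 Conclusions

Examples built on Chebyshev nodes show that Krylov methods can converge slowly until the dimension is exhausted. For symmetric indefinite systems, part of this slowness comes from the choice of the Krylov subspace. For balanced spectra with $|\det A|^{1/n}/\|A\|$ bounded below, Li's test problem among them, a randomized antitriangular reduction needs only $(1/2+o(1))n$ products. On the GOE this is exactly the threshold for all algorithms. For general symmetric matrices of large condition number $\kappa$ with $\kappa\log\kappa=o(n)$, the Chebyshev rate stops being optimal as the number of products approaches $n$.

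Our lower bound concerns the GOE, and hence the class in Theorem 4.1 as a whole. We have not proved that $n/2$ products are necessary for random rotations of the particular system (1.2). Nor do we know whether the exponents $2/3$ in Theorem 6.1 and $3/2$ in Theorem 6.2 are best possible.
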